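# Matching the Greedy Solution on Smoothed Instances: Nearly Tight Bounds for Online Greedy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In online greedy learning, introduced by Lin, Li and Chen, a player with semi-bandit feedback competes with the offline greedy algorithm. The known regret bounds grow with the inverse square of the gaps between competing elements. We determine how far they can be improved when the mean rewards are randomly perturbed, with densities bounded by $\phi$.

With $m$ phases and at most $W$ choices per phase, every learner needs $\tilde\Omega(m^{3/2}W^2\phi^2)$ rounds on some perturbed instance before its greedy regret per round falls below a constant fraction of $m$. This assumes $\phi\ge32$ and $m\ge C\ln(mW\phi)$. A learner who knows $\phi$ and the horizon attains this number of rounds in expectation, up to logarithms, on every accessible set system. On the prize-collecting problem with independent means, such a learner can also achieve greedy regret $\tilde O(m^{5/2}W^2\phi^2)$ on all but a prescribed constant fraction of perturbations. This is optimal up to logarithms and improves the known bound by a factor of about $\sqrt m$.

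For $W=2$ and $\phi\ge C\ln m$, the lower bound holds even for uniform perturbations, and finding the greedy sequence itself takes $\tilde\Omega(m^2\phi^2)$ rounds.

## 1 Introduction

The greedy algorithm is often the only practical way to optimize over a large combinatorial family, so its value is a natural target when the rewards must be learned. Lin, Li and Chen [7] formalized this target as the *greedy regret*. Their algorithm OG-UCB has greedy regret $O(mW\Delta_{\max}\Delta^{-2}\ln T)$. Here $m$ is the number of phases, $W$ is the number of choices per phase, $\Delta$ is the smallest gap between a greedy element and a competitor, and $\Delta_{\max}\le m$ is the largest loss in a round. They also prove a matching lower bound, with $\Delta_{\max}=\Theta(1)$, for algorithms that converge to the greedy sequence.

Their hard instance puts a prize at the end of the greedy sequence and nowhere else. Its designer must therefore know how every close comparison turns out. We ask what happens when the designer has only finite precision: each mean reward is drawn from a density of the designer's choice, bounded by $\phi$.

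Perturbation does not make the known bound small. If the competing means are uniform on a common interval of length $1/\phi$, the smallest gap in $m$ phases is typically of order $1/(mW\phi)$. This one gap contributes about $m^2W^2\phi^2\ln T$ rounds of exploration to [7, Theorem 3.1]. Each round can be charged a loss of order $m$, which gives $m^3W^2\phi^2\ln T$.

The player, however, needs only the greedy *value*. We show that she can leave about $\sqrt m$ comparisons unresolved, because the perturbation conceals that many mistakes from the designer. Our main result is that she can do no better, however she shares samples between phases, backtracks or looks ahead.

Our contributions are the following.

- **(a)** We prove a lower bound of $\tilde\Omega(m^{3/2}W^2\phi^2)$ rounds for all learners, when $\phi\ge32$ and $m\ge C\ln(mW\phi)$ (Theorem 5.1).
- **(b)** We give two algorithms that know $\phi$ and $T$ and match it up to logarithms. One works in expectation on any accessible set system (Theorem 3.1). The other has regret polylogarithmic in $T$ on most prize-collecting instances with independent means (Theorem 4.1).
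- **(c)** For $W=2$ and $\phi\ge C\ln m$, we extend the lower bound to uniform perturbations. We also show that finding the greedy sequence is harder than matching its value by a factor of about $\sqrt m$ (Theorem 5.2).

The proofs are in the appendix.

**Related Work.** The model, the regret and the prize-collecting problem come from [7]. Kong et al. [6] prove bounds of order $\ln T/\Delta^2$ on the greedy regret of Thompson sampling in combinatorial semi-bandits. Singla et al. [10] illustrate how a near tie makes the exact greedy solution hard to compete with under noise. The usual response is to weaken the benchmark, as in the $\epsilon$-quasi greedy regret of [7] and the robust greedy benchmark of Tajdini et al. [12] for submodular rewards. We keep the exact benchmark and allow general monotone rewards.

Smoothed analysis is due to Spielman and Teng [11], and we use the bounded-density formulation of Beier and Vöcking [2]. Smoothed analyses of greedy contextual bandits [5, 8] concern a policy that never explores, and Rubinstein and Zhao [9] perturb the budget in offline submodular maximization. We know of no earlier smoothed bounds in the model of [7].

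Our algorithms use successive elimination [3] and UCB1 [1], and the second branches in a way similar to limited discrepancy search [4]. Obtaining a square-root tolerance by adding squared Hellinger distances is classical; see [13, Section 2.4] for the inequalities used.

## 2 Preliminaries

### 2.1 The Online Problem

An *accessible set system* $(E,\mathcal F)$ has $\emptyset\in\mathcal F$, and every nonempty feasible set has an element whose removal leaves a feasible set. Write $S+e=S\cup\{e\}$ and $\mathcal N(S)=\{e\notin S:S+e\in\mathcal F\}$. A feasible set is *maximal* if $\mathcal N(S)=\emptyset$. We assume $|S|\le m$ and $|\mathcal N(S)|\le W$ for all feasible $S$, where $W\ge2$.

An *instance* is a distribution of reward functions $f_t$ with $f_t(\emptyset)=0$ and $f_t(S+e)-f_t(S)\in[0,1]$. Let $\bar f=\mathbb E f_t$. The *arm* $e|S$ has mean $\mu(e|S)=\bar f(S+e)-\bar f(S)$. The offline greedy algorithm starts from $\emptyset$ and repeatedly takes the arm of largest mean, until it reaches a maximal set $G$.

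In round $t$ the player builds a feasible set $S^t$ one element at a time. She then observes a fresh independent $f_t$ on every prefix, and gains $f_t(S^t)$. On a fixed instance, her *greedy regret* is
$$R^{\mathsf G}(T)=T\bar f(G)-\sum_{t=1}^T\mathbb E\,\bar f(S^t).$$

In the *prize-collecting problem*, phase $i$ selects one element from the $i$-th of $m$ disjoint sets of size $W$. Its feasible sets form a complete $W$-ary tree of depth $m$, and we call them *nodes*.

### 2.2 Smoothed Instances

The instance is drawn once, before the game. Call $(S,\bar f(S))$ the *state* at $S$.

**Definition 2.1 (Smoothness).** A random instance is *$\phi$-smooth* if the following holds for every non-maximal feasible $S$. Given all values $\bar f(S')$ with $|S'|\le|S|$, the means $\mu(e|S)$, $e\in\mathcal N(S)$, are independent. Each has a density bounded by $\phi$ that depends only on $e$ and the state at $S$.

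Necessarily $\phi\ge1$. The distribution of rewards around their means is arbitrary. There are two main examples.

- On any accessible set system, the values $\bar f(S)$, $S\ne\emptyset$, are independent with densities at most $\phi$.
- In the prize-collecting problem, the means of all arms are independent with densities at most $\phi$. We call this the case of *independent means*.

The player knows $\mathcal F$, $\phi$ and $T\ge2$, but not the densities. The letters $c,C$ denote positive absolute constants, and TV is total variation distance.

## 3 Racing with a Fixed Tolerance and Algorithm OG-Race

Fix $u\in(0,1/4]$, and put $\epsilon=u/(W\phi)$ and $\Lambda=4\ln(1/\epsilon)$. To *sample* an arm $e|S$, play any maximal sequence that uses it, observe its marginal reward $X$, and record a Bernoulli($X$) coin. All other feedback is discarded.

**Subroutine 1: Race($S$)**

1. Let $A=\mathcal N(S)$.
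2. For $j=1,\dots,\lceil16\Lambda/\epsilon^2\rceil$, while $|A|>1$: sample each element of $A$ once, then delete those whose empirical mean is more than $2\sqrt{\Lambda/j}$ below the largest in $A$.
3. Return $A$. If $|A|>2$, return only its first two elements in a fixed order.

Algorithm **OG-Race** starts at $S=\emptyset$ and repeatedly adds the first element of Race($S$). Once $S$ is maximal, it plays $S$ in all remaining rounds. This is the explore-then-exploit scheme of OG-LUCB [7] with a different subroutine. What is new is its comparison with the exact greedy value.

### 3.1 Regret Bound of OG-Race

**Theorem 3.1.** *Let $u=\min\{1/4,\ m^{1/4}W\phi/\sqrt T\}$. For every accessible set system and every $\phi$-smooth random instance, OG-Race satisfies*
$$\mathbb E\,R^{\mathsf G}(T)=O\big(m^{7/4}W\phi\sqrt T\,\ln T\big).$$

The expected regret per round is thus an arbitrarily small constant fraction of $m$ after $\tilde O(m^{3/2}W^2\phi^2)$ rounds.

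## 4 Branching on Near Ties and Algorithm OG-Branch

OG-Race matches the greedy value only on average over the perturbation. To match it on the instance actually drawn, we follow both sides of the first few unresolved races. This section concerns the prize-collecting problem.

**Subroutine 2: Branch($S,r$)**

1. If $|S|=m-1$, return all children of $S$.
2. Let $A=$ Race($S$).
3. If $|A|=2$ and $r\ge1$, return the union of Branch($S+e,r-1$) over $e\in A$.
4. Otherwise return Branch($S+e,r$), where $e$ is the first element of $A$.

Given $\delta\in(0,1/2]$, Algorithm **OG-Branch** sets
$$L_T=\ln(mW\phi T/\delta),\qquad u=\frac{c\,\delta}{\sqrt m\,L_T},\qquad r_0=\lceil\log_2(8/\delta)\rceil,$$
with $c$ sufficiently small. It calls Branch($\emptyset,r_0$) a total of $\lceil\log_2T\rceil$ times, with fresh samples. It then runs UCB1 on all the returned sets, with rewards divided by $m$.

**Theorem 4.1.** *Consider the prize-collecting problem with independent means of density at most $\phi$. With probability at least $1-\delta$ over the instance, OG-Branch satisfies*
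$$R^{\mathsf G}(T)\le C\,m^{5/2}W^2\phi^2\,\delta^{-3}L_T^3 .$$

The theorem gives no guarantee on the remaining instances, and we have not optimized its dependence on $\delta$.

## 5 Lower Bound on the Greedy Regret

Let $L=\ln(mW\phi)$. Both theorems below use Bernoulli marginal rewards. They apply to every learner, including randomized learners that know $T$ and $\phi$.

**Theorem 5.1.** *Suppose that $W\ge2$, $\phi\ge32$, $m\ge CL$ and*
$$T\le c\,m^{3/2}W^2\phi^2/L^{3/2}.$$
*For every learner there is a prize-collecting problem with independent means of density at most $\phi$ such that $R^{\mathsf G}(T)\ge mT/7$ with probability at least $0.99$ over the instance.*

Since $R^{\mathsf G}(T)\ge-mT$ always, this also gives $\mathbb E R^{\mathsf G}(T)\ge mT/8$. The number of rounds required by Theorem 3.1 is therefore optimal up to logarithms.

At the largest permitted horizon, the regret is $\tilde\Omega(m^{5/2}W^2\phi^2)$. Hence, for constant $\delta$, no bound polylogarithmic in $T$ improves Theorem 4.1 by more than logarithmic factors. We do not claim that the $\sqrt T$ growth in Theorem 3.1 is optimal at longer horizons.

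The proof gives each arm a hidden sign. The greedy choice favors positive signs by about $1/\sqrt m$ per phase, and the prize goes to sequences with a large sum of signs. An arm's own mean, even if known exactly, says nothing about its sign. Information comes only from sampling its siblings, and a round can sample a sibling of a given sequence at only one phase.

That construction uses comb-shaped densities. The next theorem shows that the exponents of $m$ and $\phi$ do not depend on this choice.

**Theorem 5.2.** *Suppose that $W=2$, $\phi\ge C\ln m$ and $m\ge CL$. Consider prize-collecting problems whose means are independent, each uniform on an interval of length $1/\phi$. For every learner:*

1. *If $T\le c\,m^{3/2}\phi^2/\sqrt L$, then on some such problem $R^{\mathsf G}(T)\ge mT/7$ with probability at least $0.99$ over the instance.*
2. *If $T\le c\,m^2\phi^2/L$, then on some such problem the probability that the learner plays the greedy sequence within $T$ rounds is at most $0.01$.*

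Our hard instances are not designed to be submodular. The optimal rates for submodular rewards and for Gaussian perturbations are left open.

# Appendix

Appendices A and B analyze the two algorithms. Appendix C proves the lower bounds and can be read independently.

## A Analysis for OG-Race in Section 3

Each round supplies one coin. Given the instance, the coins of an arm therefore form an independent Bernoulli sequence with that arm's mean. In the first two lemmas we fix a non-maximal $S$ and condition on its state.

Call the output of a race *regular* if it contains the best element, and all its elements have means within $\epsilon$ of the best.

**Lemma A.1.** *Race($S$) takes $O(W^2\phi^2\Lambda/u)$ rounds in expectation. Its output is regular with probability at least $1-u^2$.*

*Proof.* Call the race clean if every empirical mean at every stage $j$ has error at most $\sqrt{\Lambda/j}$. Note that $\epsilon\le1/8$ and $W\le1/(4\epsilon)$. By Hoeffding's inequality, the race fails to be clean with probability at most $2W\lceil16\Lambda/\epsilon^2\rceil e^{-2\Lambda}\le\epsilon^2$. This event contributes $O(W\Lambda)$ to the expected length.

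In a clean race the best element survives, and all survivors are within $\epsilon$ of it. An element with gap $g>0$ is sampled at most $1+16\Lambda/\max\{g,\epsilon\}^2$ times. The best element is sampled no more often than all the others together. Given the other means, the gap of an element has density at most $\phi$ on $(0,\infty)$, and $\int_0^\infty\phi\max\{g,\epsilon\}^{-2}dg=2\phi/\epsilon$. The expected length is thus $O(W\phi\Lambda/\epsilon)$, as claimed.

A clean race is regular unless at least three elements survive. In that case some two means lie within $\epsilon$ below the maximum of the remaining ones. This has probability at most $\binom W2(\epsilon\phi)^2\le u^2/2$. Finally, $\epsilon^2\le u^2/4$. ∎

The *ideal race* replaces any irregular output by the best element alone. It is used only in the analysis.

Let $\rho_e$ be the density of $\mu(e|S)$, and let $H_e(x)$ be the probability that all other means at $S$ are below $x$. Define
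$$p^\pm(e,x)=\rho_e(x)H_e(x\pm\epsilon),\qquad \eta=8u^2\ln(1/u).$$
Integrals of functions of $(e,x)$ include a sum over $e$.

**Lemma A.2.** *If a possibly randomized rule always selects an element within $\epsilon$ of the best, then the joint density of the selected element and its mean lies between $p^-$ and $p^+$. Moreover, $\int(\sqrt{p^+}-\sqrt{p^-})^2\le\eta$.*

*Proof.* An element of mean $x$ must be selected if all other means are below $x-\epsilon$. It can be selected only if they are all at most $x+\epsilon$. This proves the first claim.

Let $a=H_e(x+\epsilon)$ and $b=H_e(x-\epsilon)$. Since $H_e$ is $W\phi$-Lipschitz, $a-b\le\min\{a,2u\}$. For $a>0$ this gives
$$(\sqrt a-\sqrt b)^2\le\frac{(a-b)^2}{a}\le\frac{4u(a-b)}{a+2u}\le4u\ln\frac{a+2u}{b+2u}.$$
The function $\ln(H_e+2u)$ is nondecreasing, with total increase at most $\ln(1+1/(2u))\le\ln(1/u)$. So the last logarithm integrates over $x$ to at most $2\epsilon\ln(1/u)$. Use $\rho_e\le\phi$ and sum over $e$. ∎

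**Lemma A.3.** *From any state, consider the greedy walk and the walk that takes the first element of each ideal race. The laws of their sequences of states are within $\sqrt{m\eta}$ in total variation.*

*Proof.* By Definition 2.1, both walks are Markov chains on states, with at most $m$ steps. By Lemma A.2, their transition densities $p,q$ at any state satisfy $\int\sqrt{pq}\ge1-\eta/2$. Integrating from the last step backwards, the Hellinger affinity of the two path laws is some $a\ge(1-\eta/2)^m\ge1-m\eta/2$. Hence $\mathrm{TV}\le\sqrt{1-a^2}\le\sqrt{m\eta}$. ∎

**Proof of Theorem 3.1.** If $T<16m^{3/2}W^2\phi^2$, the trivial bound $mT$ suffices. Otherwise $u=m^{1/4}W\phi/\sqrt T\le1/(4\sqrt m)$ and $\Lambda\le2\ln T$.

Let the exploration run to completion, even beyond the horizon. Let $N$ be its length and $\hat S$ its output. By Lemma A.1, the real and ideal walks differ with probability at most $mu^2$. Since $\bar f\in[0,m]$, Lemmas A.1 and A.3 give
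$$\mathbb E R^{\mathsf G}(T)\le T\,\mathbb E[\bar f(G)-\bar f(\hat S)]+m\,\mathbb EN\le mT\big(\sqrt{m\eta}+mu^2\big)+O(m^2W^2\phi^2\Lambda/u).$$
Substituting $u$ completes the proof. ∎

## B Analysis for OG-Branch in Section 4

The *data* of a node are the means and coin sequences of its outgoing arms. Data of different nodes are independent.

For a node $S$ of depth below $m$, let $Y_S$ be the value gained by continuing greedily from $S$. Let $M_S^r$ be the largest gain over $\bar f(S)$ among the sets returned by Branch($S,r$) with ideal races. Both depend only on data in the subtree of $S$.

The *initial walk* from $S$ follows ideal races while they return one element. It stops at depth $m-1$, or at the first node $Q$ whose race returns two elements $e,e'$. In the second case, let $x,x'$ be their realized means. Treating $Q,e,e',x,x'$ as fixed, set
$$D_r=\mathrm{TV}\big(x+M^r_{Q+e},\ x'+M^r_{Q+e'}\big).$$
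In the first case set $D_r=0$. The next lemma says that the two sides of an unresolved race usually have almost the same prospects.

**Lemma B.1.** *For every $S$ and $0\le r\le r_0$,*
$$\mathbb ED_r\le\bar D:=m\eta+\sqrt{2m\eta J},\qquad\text{where }J=\ln(2^{r_0}mW\phi).$$

*Proof.* Let $P_i$ be the conditional law of $M_S^r$ given the data of the first $i$ nodes raced by the initial walk. It stays constant after the walk stops.

Given all data at depths below $m-1$, the variable $M_S^r$ is a maximum of at most $2^rW$ independent variables with densities at most $\phi$. So every $P_i$ is supported on $[0,m]$ and has density at most $2^rW\phi$. Its differential entropy lies in $[-\ln(2^rW\phi),\ln m]$. The expected decrease in entropy at step $i$ equals $\mathbb E\,\mathrm{KL}(P_{i+1}\|P_i)$, and therefore
$$\sum_i\mathbb E\,\mathrm{KL}(P_{i+1}\|P_i)\le J.$$

For a node $Q$, define $d_Q(e,x)=\mathrm{TV}(x+M^r_{Q+e},M^r_Q)$. Suppose that the walk reaches $Q$ after $i$ races. Then $P_i$ is a translate of the law of $M_Q^r$. If $e$ has mean $x$ and exceeds all other means at $Q$ by more than $\epsilon$, the race returns $\{e\}$ and $\mathrm{TV}(P_{i+1},P_i)=d_Q(e,x)$. This event has density $p_Q^-(e,x)$. Summing over the raced nodes, Pinsker's inequality gives
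$$\mathbb E\sum_Q\int p_Q^-d_Q^2\le J/2.\tag{1}$$

If the race at $Q$ returns $\{e,e'\}$, then $D_r\le d_Q(e,x)+d_Q(e',x')$. For each of these two elements, the largest competing mean is within $\epsilon$ of its own. That event has density $p_Q^+-p_Q^-$. Hence
$$\mathbb ED_r\le\mathbb E\sum_Q\int(p_Q^+-p_Q^-)\,d_Q.$$
Write $p^+-p^-=(\sqrt{p^+}-\sqrt{p^-})^2+2\sqrt{p^-}(\sqrt{p^+}-\sqrt{p^-})$. By Lemma A.2 and Cauchy–Schwarz, each integral is at most $\eta+2(\eta\int p_Q^-d_Q^2)^{1/2}$. There are at most $m$ raced nodes, so Cauchy–Schwarz and (1) finish the proof. ∎

**Lemma B.2.** *Let $\beta_0=\sqrt{m\eta}$ and $\beta_r=\beta_{r-1}+2^{1-r}\bar D$. For every $S$, every $0\le r\le r_0$ and every real $y$,*
$$\mathbb P\big[Y_S>\max\{y,M_S^r\}\big]\le2^{-r}\,\mathbb P[M_S^r>y]+\beta_r .$$

*Proof.* For $r=0$, Lemma A.3 gives $\mathbb P[Y_S>y]\le\mathbb P[M_S^0>y]+\beta_0$.

Let $r\ge1$, and condition on the data of the nodes raced by the initial walk. If no race returned two elements, then $M_S^r=Y_S$ and the event does not occur. Otherwise let $e$ be the better of the two elements at $Q$. Put $s=\bar f(Q)-\bar f(S)$ and
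$$B=s+x+M^{r-1}_{Q+e},\qquad B'=s+x'+M^{r-1}_{Q+e'}.$$
Then $Y_S=s+x+Y_{Q+e}$ and $M_S^r=\max\{B,B'\}$.

The variable $B'$ is independent of the subtree of $Q+e$. Apply the induction hypothesis in that subtree, with threshold $\max\{y,B'\}-s-x$. The conditional probability of our event is at most
$$2^{1-r}\,\mathbb P[B>\max\{y,B'\}]+\beta_{r-1}.$$
The laws of $(B,B')$ and $(B',B)$ are within $2D_{r-1}$ in total variation. So
$$\mathbb P[B>\max\{y,B'\}]\le\tfrac12\mathbb P[\max\{B,B'\}>y]+D_{r-1}.$$
Take expectations and use Lemma B.1. ∎

**Proof of Theorem 4.1.** Say that a call to Branch($\emptyset,r_0$) *fails* if all returned sets have value below $\bar f(G)$. A call runs at most $2^{r_0}m$ races. Whether a node is raced depends only on its ancestors' data, so Lemma A.1 applies to each race. By Lemma B.2 with $y=-1$, the failure probability is at most
$$2^{-r_0}+\sqrt{m\eta}+2\bar D+2^{r_0}mu^2.$$
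Here $J=O(L_T)$ and $m\eta=O(c^2\ln(1/c)\,\delta^2/L_T)$. The bound is therefore at most $\delta/4$ for small $c$.

By Markov's inequality, outside a set of instances of probability $\delta/2$, a call fails with conditional probability at most $1/2$. On such an instance all calls fail with probability at most $1/T$. Then $R^{\mathsf G}(T)\le m+Z$, where $Z\ge0$ is the conditional expectation, given the instance, of the sum of two costs.

*Exploration.* The first cost is $m$ times the total length of the races. By Lemma A.1, its expectation is
$$O\big(m\ln T\cdot2^{r_0}m\cdot W^2\phi^2\Lambda/u\big)=O(m^{5/2}W^2\phi^2\delta^{-2}L_T^3).$$

*Selection.* The second cost is the regret of UCB1 against the best returned set. By [1, proof of Theorem 1], UCB1 plays a set with gap $g>0$ at most $8m^2\ln T/g^2+5$ times in expectation. The returned sets are independent of the means in the last phase. Given these sets, each gap thus has density at most $\phi$ on $(0,m]$. Treating $g\le1/T$ separately, each set costs at most $1+5m+8m^2\phi\ln T\ln(mT)$ in expectation. There are $O(WL_T/\delta)$ sets, so the total is $O(m^2W\phi\,\delta^{-1}L_T^3)$.

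Finally, $Z\le2\,\mathbb EZ/\delta$ with probability at least $1-\delta/2$. ∎

## C Proof of Lower Bounds in Section 5

Put $h=\lfloor m/2\rfloor$. A *path* runs from the root to depth $h$. We may assume that the learner plays maximal sequences, since completing a sequence loses neither reward nor feedback. The symbol $\epsilon$ is chosen afresh in each construction.

Let $\pi_t$ be the path used in round $t$. Let $\mathcal H_t$ consist of the learner's random seed and her earlier observations, so that $\mathcal H_t$ determines $\pi_t$. For a node $v$ on $\pi_t$ of depth below $h$, let $N_v$ count the earlier plays of the arms at $v$ that $\pi_t$ does not use. Each earlier round leaves $\pi_t$ at most once, so
$$\sum_{v\in\pi_t}N_v\le T.\tag{2}$$

### C.1 Hiding a Prize

Each construction draws a random *design*. The design specifies a set of *winning* paths. It also specifies densities for the independent means in the first $h$ phases, bounded by $\phi$ and supported in $[1/3,2/3]$.

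In the *blank* instance, all later means are independent and uniform on $[0,1/\phi]$. The *prize* instance adds $1-1/\phi$ to the means of all arms below a winning path. Marginal rewards are independent Bernoulli variables.

**Lemma C.1.** *Let $\phi\ge6$. Let $\mathcal B$ be the event that the greedy path is not winning, or that one of $\pi_1,\dots,\pi_T$ is winning. Suppose that $\mathbb P[\mathcal B]\le10^{-4}$ on the blank instance. Then for some design, the prize instance has $R^{\mathsf G}(T)\ge mT/7$ with probability at least $0.99$.*

*Proof.* The two games can be coupled to agree until a winning path is chosen, so $\mathcal B$ has the same probability in both. Fix a design for which this probability is at most $10^{-4}$. By Markov's inequality, with probability at least $0.99$ the prize instance satisfies $\mathbb P[\mathcal B\mid\text{instance}]\le0.01$.

Outside $\mathcal B$, each round loses at least $\frac23(m-h)-\frac13h\ge m/6$ against the greedy value. So $R^{\mathsf G}(T)\ge0.99\,mT/6-0.01\,mT\ge mT/7$. ∎

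### C.2 Proof of Theorem 5.1

Set
$$\lambda=10L,\qquad A=\sqrt{8h\lambda},\qquad\alpha=64A/h,\qquad\epsilon=\frac{4\alpha}{W\phi}.$$
The assumption $m\ge CL$ ensures $\alpha\le1/8$, and hence $\epsilon\le1/128$.

**The design.** Each node $v$ of depth below $h$ receives an offset $\psi_v$, uniform on $[0,\epsilon)$. Each arm $a$ at $v$ receives a uniform sign $\theta_a\in\{-1,1\}$. All these variables are independent. The *grid* of $a$ is $\psi_v+\epsilon\mathbb Z$ if $\theta_a=-1$, and $\psi_v+\epsilon/4+\epsilon\mathbb Z$ if $\theta_a=1$. A path is winning if its signs sum to at least $A$.

**The means.** Independently for each arm:

1. Draw $U_a$ uniformly from $[1/2,\ 1/2+4/\phi]$.
2. Round it randomly to one of the two neighboring points of the arm's grid, preserving the expectation.
3. Add uniform noise from $[-\epsilon/8,\epsilon/8]$ to obtain $\mu(a)$.

A grid point receives probability at most $\epsilon\phi/4$, which is spread over an interval of length $\epsilon/4$. Given the design, the means are thus independent with densities at most $\phi$. They lie in $[1/3,2/3]$. The difference $\zeta_a=\mu(a)-U_a$ satisfies
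$$|\zeta_a|\le2\epsilon,\qquad\mathbb E[\zeta_a\mid U_a,\text{ design}]=0.\tag{3}$$

**Lemma C.2 (Greedy favors positive signs).** *At each node of depth below $h$, the expected sign of the best arm is at least $\alpha/32$.*

*Proof.* The final noise almost surely preserves the order of distinct rounded values. So the best arm is positive exactly when the largest rounded value lies on the positive grid.

Let $V=U-\epsilon B$, where $U$ is distributed as $U_a$ and $B$ is an independent uniform variable on $[0,1]$. Let $F$ be the distribution function of $V$. If $x$ lies on an arm's grid, its rounded value is at most $x$ with probability $F(x)$.

Fix the offset and a point $x$ of the positive grid. An arm of random sign has rounded value at most $x$ with probability $F_1(x)$, and below $x$ with probability $F_2(x)$, where
$$F_1(x)=\tfrac12\big(F(x)+F(x-\epsilon/4)\big),\qquad F_2(x)=\tfrac12\big(F(x-\epsilon)+F(x-\epsilon/4)\big).$$
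Summing over the positive grid and averaging over the offset gives
$$\mathbb P[\text{the best arm is positive}]=\frac1\epsilon\int\big(F_1^W-F_2^W\big)\,dx.$$

For an independent uniform sign $s$, the functions $F_1$ and $F_2$ are the distribution functions of $V+\frac\epsilon8+\frac\epsilon8s$ and $V+\frac{5\epsilon}8+\frac{3\epsilon}8s$. The integral is thus a difference of expected maxima. Define $\Phi(z)=\mathbb E\max_{i\le W}(V_i+zs_i)$, using independent copies. The integral equals $\epsilon/2+\Phi(3\epsilon/8)-\Phi(\epsilon/8)$. Since $\Phi$ is convex, the expected sign is
$$\frac2\epsilon\big(\Phi(3\epsilon/8)-\Phi(\epsilon/8)\big)\ge\tfrac12\Phi'(\epsilon/8).$$

The derivative $\Phi'(z)$ is the expectation of $s_i$ at the maximizing index. By symmetry,
$$\Phi'(z)=\frac W2\,\mathbb P\big[|V_1-M|<z\big],\qquad M=\max_{i\ge2}(V_i+zs_i).$$
The density of $V_1$ equals $\phi/4$ on $[1/2,\ 1/2+4/\phi-\epsilon]$. For $z=\epsilon/8$, this interval contains $[M-z,M+z]$ whenever $U_2,\dots,U_W$ are all at least $2\epsilon$ from the ends of their range. That happens with probability at least $1-4\alpha\ge1/2$. Hence $\Phi'(\epsilon/8)\ge\frac W2\cdot\frac12\cdot\frac\epsilon4\cdot\frac\phi4=\alpha/16$. ∎

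Now run the learner on the blank instance. Let $\mathcal C$ be the following event: for every arm played in the first $T$ rounds and every $n\le T$, the sum of its first $n$ rewards is within $\sqrt{n\lambda}$ of $n\mu(a)$. At most $mT$ arms are played. Given the means, each has a fresh reward sequence when first played. Hoeffding's inequality therefore gives $\mathbb P[\mathcal C^c]\le2mT^2e^{-2\lambda}$.

**Lemma C.3 (Signs are learned only from siblings).** *Condition on $\mathcal H_t$ and on all the variables $U_a$. The signs on $\pi_t$ are then independent. On $\mathcal C$, their conditional expectations sum to at most $450\lambda\epsilon^2T$.*

*Proof.* Suppose that arm $b$ has produced rewards $X_1,\dots,X_n$. Put
$$z_i=\frac{X_i-U_b}{U_b(1-U_b)},\qquad Z=\sum_{i\le n}z_i.$$
Relative to Bernoulli($U_b$) rewards, the likelihood of a candidate grid $\Gamma$ is
$$\mathcal L_b(\Gamma)=\mathbb E_\zeta\prod_{i\le n}(1+\zeta z_i),$$
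where $\zeta$ has the law of $\zeta_b$ given $U_b$ and $\Gamma$. The posterior of the design is proportional to its prior times the product of these factors, because the learner's selection rule contributes no factor depending on the design. So the posterior is a product over nodes, which proves independence.

Suppose that $n\le\epsilon^{-2}$. We have $|z_i|\le3$, and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. Using (3), apply Jensen's inequality for the lower bound and Hoeffding's lemma for the upper bound:
$$e^{-36\epsilon^2n}\le\mathcal L_b(\Gamma)\le\mathbb E_\zeta e^{\zeta Z}\le e^{2\epsilon^2Z^2}.$$
On $\mathcal C$ we have $|Z|\le5(\sqrt{n\lambda}+2\epsilon n)\le15\sqrt{n\lambda}$. Therefore
$$|\ln\mathcal L_b(\Gamma)|\le450\lambda\epsilon^2n\quad\text{for every }\Gamma.\tag{4}$$

Let $a$ be the arm of $\pi_t$ at node $v$. Under the prior, the grid of $a$ is independent of $\theta_a$, since $\psi_v$ is uniform. So $\mathcal L_a$ has the same prior average for both values of $\theta_a$, however often $a$ has been played.

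If $N_v\le\epsilon^{-2}$, then by (4) the product of the siblings' factors lies between $e^{-450\lambda\epsilon^2N_v}$ and $e^{450\lambda\epsilon^2N_v}$. The posterior log-odds of $\theta_a$ are then at most $900\lambda\epsilon^2N_v$, and its posterior mean is at most $450\lambda\epsilon^2N_v$. If $N_v>\epsilon^{-2}$, this last bound is trivial. Sum over $v$ using (2). ∎

**Completing the proof.** Over the random design and means, the signs on the greedy path are independent. By Lemma C.2 their sum has expectation at least $2A$. By Hoeffding's inequality, the greedy path is winning except with probability $e^{-A^2/(2h)}=e^{-4\lambda}$.

For small $c$, the hypothesis on $T$ implies
$$T\le\frac{A}{900\lambda\epsilon^2}=\Theta\big(m^{3/2}W^2\phi^2/L^{3/2}\big).$$
On $\mathcal C$, the conditional expectations in Lemma C.3 then sum to at most $A/2$. Whenever they do, $\pi_t$ is winning with conditional probability at most $e^{-A^2/(8h)}=e^{-\lambda}$. Since $T\le e^{2L}$,
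$$\mathbb P[\mathcal B]\le e^{-4\lambda}+2mT^2e^{-2\lambda}+Te^{-\lambda}\le10^{-4}.$$
Lemma C.1 gives the theorem. ∎

### C.3 Proof of Theorem 5.2

Let $\sigma=1/\phi$.

**The design and the means.** Each node of depth below $h$ independently draws a threshold $\tau$ with density $w(\tau)\propto e^{-|\tau-1/2|/\sigma}$ on $[3/8,5/8]$. Each of its two arms is independently *low* or *high*, with equal probability. A low mean is uniform on $[\tau-\sigma,\tau]$, and a high mean is uniform on $[\tau,\tau+\sigma]$.

An arm is *forbidden* if it is low and its sibling is high. A path is winning if it has no forbidden arm. The greedy path is always winning.

Given $\tau$ alone, the two means $x,y$ at a node are independent and uniform on $[\tau-\sigma,\tau+\sigma]$. Their gap $g=|x-y|$ is independent of $\tau$ and has density $(2\sigma-g)/(2\sigma^2)$ on $[0,2\sigma]$. Their joint density is
$$q(x,y)=\frac1{4\sigma^2}\int_{\max\{x,y\}-\sigma}^{\min\{x,y\}+\sigma}w(\tau)\,d\tau\qquad(g\le2\sigma).\tag{5}$$

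Let $I=[3/8+\sigma,\ 5/8-\sigma]$. Both means lie in $I$ when $|\tau-1/2|\le1/8-2\sigma$. This condition fails with probability at most $e^{2-\phi/8}\le1/m$.

Let $\kappa_v$ be the probability, given the means at $v$, that the worse arm is forbidden. Equivalently, it is the conditional probability that $\tau$ separates the means. We claim that
$$\kappa_v\ge g/(15\sigma)\quad\text{if either mean lies in }I.\tag{6}$$
Indeed, the range of integration in (5) then has length at most $2\sigma$, and $w$ varies on it by a factor of at most $e^2$. If $g\le\sigma$, this range contains the interval between the means. If $g>\sigma$, then $\kappa_v=1$.

Let $\operatorname{cost}(\pi)$ be the sum of $\kappa_v$ over the nodes where $\pi$ takes the worse arm.

**Lemma C.4.** *Let $100/m\le\alpha\le1/4$, $k=\alpha h/64$ and $T\le h\phi^2/(128000\,\alpha)$. On the blank instance,*
$$\mathbb P\big[\exists t\le T:\ \operatorname{cost}(\pi_t)\le\alpha k/1000\big]\le2Te^{-k/20}.$$

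*Proof.* Put $\epsilon=\alpha\sigma$ and $n_0=1/(2000\epsilon^2)$, so that $T\le kn_0$. Generate each arm's rewards in advance. Write $\ell_{b,n}(z)$ for the likelihood of the first $n$ rewards of arm $b$ under mean $z$.

**Step 1: hard nodes.** Call a node *hard* if both means lie in $I$, its gap lies in $[\epsilon,2\epsilon]$, and, for both orderings $(a,b)$ of its arms,
$$\frac12\le\frac{\ell_{b,n}(2\mu(a)-\mu(b))}{\ell_{b,n}(\mu(b))}\le2\qquad\text{for all }n\le n_0.$$
Fix means satisfying the first two conditions. Each ratio is a martingale in $n$, with mean $1$ and second moment at most $(1+72\epsilon^2)^n\le e^{0.036}$. By Kolmogorov's maximal inequality, it leaves $[1/2,2]$ with probability below $0.15$. So nodes are independently hard with probability at least $(1-1/m)\cdot(\alpha/2)\cdot0.7\ge\alpha/4$.

**Step 2: every cheap path has many hard nodes.** Let $K(\pi)$ count the hard nodes on $\pi$, and put $\gamma=1000/\alpha$. By (6), $\mathbb P[\kappa_v\le s]\le1/m+15s$, so $\mathbb Ee^{-\gamma\kappa_v}\le1/m+15/\gamma$. By independence of the nodes,
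$$\mathbb E\sum_\pi e^{-K(\pi)-\gamma\operatorname{cost}(\pi)}=\Big(\mathbb E\big[e^{-\mathbb 1\{v\text{ hard}\}}(1+e^{-\gamma\kappa_v})\big]\Big)^h\le(1-0.158\alpha+0.025\alpha)^h\le e^{-8k}.$$
By Markov's inequality, there is an event $\mathcal E$ of probability at least $1-e^{-4k}$ on which every path satisfies $K(\pi)+\gamma\operatorname{cost}(\pi)\ge4k$.

On $\mathcal E$, if $\operatorname{cost}(\pi_t)\le k/\gamma$, then $\pi_t$ has at least $3k$ hard nodes. By (2), at least $2k$ of them have $N_v\le n_0$.

**Step 3: the learner errs at these nodes.** Fix $t$. At each node of $\pi_t$, let $x$ be the mean of the chosen arm, $g$ the gap, and $b$ the other arm. Condition on $\mathcal H_t$ and on all these pairs $(x,g)$. The means $\mu(b)=x\pm g$ are then independent across nodes, with posterior weights proportional to
$$q(x,x\pm g)\,\ell_{b,N_v}(x\pm g).$$

Call the node *ambiguous* if $x\in I$, $g\in[\epsilon,2\epsilon]$, and the two weights are within a factor of $4$. Ambiguity is determined by what we conditioned on.

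For $x\in I$, the two integrals in (5) are over translates by $g$ inside the support of $w$. Their ratio is at most $e^{g/\sigma}$, which is below $2$ when $g\le2\epsilon$. So every hard node with $N_v\le n_0$ is ambiguous.

At each ambiguous node, $\pi_t$ takes the worse arm with conditional probability at least $1/5$, independently. By (6), each such error costs at least $\alpha/15$. If there are at least $2k$ ambiguous nodes, Chernoff's bound gives at least $k/5$ errors, except with probability $e^{-k/20}$. These errors cost at least $\alpha k/75>k/\gamma$.

Thus $\mathbb P[\mathcal E\text{ and }\operatorname{cost}(\pi_t)\le k/\gamma]\le e^{-k/20}$. Sum over $t$ and add $\mathbb P[\mathcal E^c]$. ∎

**Completing the proof.** Let $C_1$ be a large constant. In both parts, the constants $c,C$ of the theorem can be chosen after $C_1$ so that Lemma C.4 applies and $T\le e^{2L}$.

For part 1, take $\alpha=C_1\sqrt{L/m}$, so that $k/20\ge\alpha k/1000\ge10L$. On the blank instance, the history is independent of the design given the means. Given the means and $\mathcal H_t$, the path $\pi_t$ is therefore winning with probability $\prod(1-\kappa_v)\le e^{-\operatorname{cost}(\pi_t)}$, where the product is over its errors. By Lemma C.4,
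$$\mathbb P[\mathcal B]\le2Te^{-k/20}+Te^{-10L}\le10^{-4},$$
and Lemma C.1 applies.

For part 2, take $\alpha=C_1L/m$, so that $k/20\ge10L$. The greedy path has cost $0$. By Lemma C.4, it is played on the blank instance within $T$ rounds with probability at most $2Te^{-10L}\le0.01$. Fixing a design that attains at most this average completes the proof. ∎
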